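# A Sharp Exponential Lower Bound over All Norms for Nearest-Neighbor Precision on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

When real data lie on a high dimensional sphere, nearest-neighbor Precision accepts generated samples inside the sphere and rejects those outside. Khayatkhoei and AbdAlmageed (2023) identified this asymmetry for the Euclidean distance and sub-exponential sample sizes. We determine how much can be gained by using more samples and another norm. Let the real distribution be uniform on the unit sphere of $\mathbb R^d$, fix the number of neighbors and a radius $s<1$, and set $\lambda(s)=(1-(1+s)^2/4)^{-1/2}$. For $\Lambda<\lambda(s)$, large $d$, at most $\Lambda^d$ reference samples, and every norm chosen independently of those samples, some generator supported within radius $s$ has expected Precision bounded away from zero. For $\Lambda>\lambda(s)$, the Euclidean norm rejects all such generators with $\Lambda^d$ samples. Thus no norm improves on the Euclidean exponent. We also prove a finite-dimensional bound: with $d=4096$, five neighbors and at most $10^5$ samples, every norm accepts the center of the sphere with probability above $0.96$. Finally, we show that the triangle inequality is essential. An explicit homogeneous, non-convex dissimilarity rejects the whole inner ball with a sample size independent of $d$, and accepts an outer sphere instead.

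## 1. Introduction

Precision and Recall are meant to report the fidelity and the diversity of a generative model separately (Sajjadi et al., 2018). In their common form (Kynkäänniemi et al., 2019), they estimate a support by a union of nearest-neighbor balls. Let $x_1,\dots,x_N$ be independent samples from the real distribution $p_r$, let $1\le K<N$, and measure the distance from $x$ to $y$ by $f(x-y)$. If $\rho_i$ is the distance from $x_i$ to its $K$-th nearest other sample, then a generated distribution $p_g$ receives the score

$$
\mathrm{Precision}(p_r,p_g)=p_g(\hat S),\qquad \hat S=\bigcup_{i=1}^N\{y: f(y-x_i)\le\rho_i\}.
$$

Recall is obtained by exchanging the two distributions.

Khayatkhoei and AbdAlmageed (2023) found that these scores treat the two sides of a support very differently. For real data on a hypersphere, Precision saturates inside and vanishes outside, even at equal distances from the sphere. Their analysis takes $f$ to be Euclidean and $N$ to be sub-exponential in the dimension. They attribute the effect to the curse of dimensionality, and ask for bounds in finite dimension and for results on other metrics.

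A standard response to the curse of dimensionality is to change the distance, for example to an $\ell_p$ norm or a learned Mahalanobis norm. Such a change can remove the concentration of distances on which the Euclidean analysis rests. It could therefore plausibly remove the asymmetry at a much smaller sample size.

Our main contribution is to show that no norm lowers the exponential rate of the sample size needed to reject the inside of the sphere, and to find this rate at every depth. Section 2 gives an example that motivates the formulation. Section 3 states the lower bound, the matching Euclidean upper bound, and an explicit finite-dimensional bound. Section 4 shows that the lower bound fails without the triangle inequality. Related works and open questions follow in Sections 5 and 6, and the proofs are in the appendices.

## 2. A Motivating Example

Write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $S$ for the unit sphere, and $\sigma$ for the uniform distribution on $S$. For $u,x\in S$ and $s\ge0$,

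$$
|su-x|^2=(1-s)^2+s|u-x|^2. \tag{1}
$$

If $s<1$, the inner point $su$ is closer to $x$ than $u$ is, unless $|u-x|^2\le1-s$. The exceptional points $x$ form a cap of measure $\lambda(s)^{-d}e^{o(d)}$, where

$$
\lambda(s)=\Big(1-\frac{(1+s)^2}{4}\Big)^{-1/2}.
$$

With far fewer than $\lambda(s)^d$ samples this cap is empty, so moving from $u$ to $su$ shortens the distance to every sample. This suggests where the Euclidean threshold lies.

Now take the norm $|z_1|+d^{-2}|z|$, where $z_1$ is the first coordinate, and let $d\to\infty$ with $N$ fixed. The data become effectively one-dimensional. Distances do not concentrate, and the radii $\rho_i$ vary by constant factors. All radii are of order $d^{-1/2}$, so for fixed $0<s<1$ the inner point $(s,0,\dots,0)$ is rejected with very few samples. The point $(0,s,0,\dots,0)$, however, is treated almost exactly like a point of the sphere.

Thus a norm can reject some inner generators cheaply. A reliable fidelity score should reject all generators that are far from the real support, and we ask how many samples this takes under the best norm.

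## 3. Asymmetry Under Every Norm

Throughout, $p_r=\sigma$. The function $f$ may depend on $d$, $N$, $K$ and $s$, and may be designed with full knowledge of $p_r$. It may not depend on $x_1,\dots,x_N$. Define

$$
\pi_f(y)=\mathbb P[y\in\hat S],\qquad \mathrm{Leak}_f(s)=\sup_{|y|\le s}\pi_f(y).
$$

A generator independent of the reference samples has expected Precision $\int\pi_f\,dp_g$. Hence $\mathrm{Leak}_f(s)$ is the supremum of the expected Precision over generators supported in $sB$, all of which stay at distance at least $1-s$ from the real support.

Our main result says that the leak cannot vanish below the rate found in Section 2, whatever the norm.

**Theorem 3.1.** *Fix $s\in[0,1)$ and $1<\Lambda<\lambda(s)$. There are $c>0$ and $d_0$, depending only on $s$ and $\Lambda$, such that for every $d\ge d_0$, every norm $f$ on $\mathbb R^d$, and all $1\le K<N\le K\Lambda^d$,*

$$
\mathrm{Leak}_f(s)\ge1-e^{-cK}.
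$$

*Proof.* In Appendix B.

The starting point is Anderson's inequality: moving a symmetric convex body toward the origin cannot decrease its intersection with the solid ball $B$. Two difficulties remain. The data lie on the surface of $B$, and a body can meet $B$ in a large volume while missing $S$. Also, the samples near an inner point may be exactly those whose own radii are small. We handle the first difficulty by showing that a convex body with enough volume on both sides of $S$ must contain a large part of $S$. For the second, a rearrangement inequality shows that the neighbors of a suitably chosen inner point are too spread out to all have small radii.

The next result shows that the rate is attained. It also shows that rejecting the outside needs only $K+1$ samples.

**Proposition 3.2.** *Let $f$ be the Euclidean norm. Fix $K$, radii $0\le s<1<t$, and $\Lambda>\lambda(s)$.*

*(a) For all $y\in S$ and $N>K$, we have $\pi_f(y)\ge1-2^{-K}$.*

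*(b) As $d\to\infty$, $\sup_{|y|\ge t}\pi_f(y)\to0$ uniformly over $N>K$.*

*(c) As $d\to\infty$, $\mathrm{Leak}_f(s)\to0$ uniformly over $N\ge\Lambda^d$.*

*Proof.* In Appendix C.

Together, the two results determine the optimal exponent. For fixed $K$ and $s$,

$$
\inf\big\{\Lambda>1:\ \mathrm{Leak}_{f_d}(s)\to0\text{ for some norms }f_d\text{ and some }K<N_d\le\Lambda^d\big\}=\lambda(s).
$$

At depth $\varepsilon=1-s$ the base equals $(\varepsilon-\varepsilon^2/4)^{-1/2}$. It is $2/\sqrt3$ at the center and about $3.2$ at depth $0.1$. The same statements hold for Recall when the generated distribution is $\sigma$ and the real one lies inside.

Theorem 3.1 is asymptotic. For the center of the sphere we can give explicit constants in every dimension.

**Proposition 3.3.** *For every $d\ge2$, every norm $f$ on $\mathbb R^d$, all $1\le K<N$, and all $0<h\le1/4$,*

$$
\pi_f(0)\ge1-(2-3h^2)^{-K}-N^2e^{-dh^2/2}.
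$$

*Proof.* In Appendix D.

For fixed $K$ and $N=e^{o(d)}$, letting $h\to0$ slowly gives $\pi_f(0)\ge1-2^{-K}-o(1)$, uniformly over norms. This is the level that Proposition 3.2(a) guarantees for real samples. For $d=4096$, $K=5$ and $N\le10^5$, the choice $h=1/8$ gives $\pi_f(0)>0.96$.

The same tools apply to scores that count real samples within a common radius. Here the comparison holds at every point of the inner sphere.

**Proposition 3.4.** *Fix $s\in[0,1)$, $1<\Lambda<\lambda(s)$ and $\gamma\in(0,1]$. For all large $d$, every origin-symmetric convex body $T$, and every $x\in S$ with $\sigma(x+T)\ge\Lambda^{-d}$,*

$$
\sigma\big(sx+(1+\gamma)T\big)\ge\frac{\gamma(1-s)}{32}\,\sigma(x+T).
$$

*Proof.* In Appendix E.

After a slight increase of the radius, the inner point $sx$ therefore has, in expectation, at least a constant fraction as many real neighbors as $x$.

## 4. Reversing the Asymmetry Without Convexity

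A norm is even, homogeneous, positive away from zero, and convex. We now keep the first three properties and drop the last. Let $P$ be the projection onto the first $k$ coordinates, and put

$$
f_k(z)=\frac{|Pz|^2}{|z|}+\frac{|z|}{d^2},\qquad f_k(0)=0.
$$

**Proposition 4.1.** *Fix $K$, radii $0\le s<1<t$, and $\delta>0$. There are $k$ and $N$, independent of $d$, such that for all large $d$ the dissimilarity $f_k$ has the following properties.*

*(a) $\mathrm{Leak}_{f_k}(s)\le\delta$.*

*(b) The real distribution has expected Precision at least $1-2^{-K}-\delta$.*

*(c) The uniform distribution on $tS$ has expected Precision at least $1-\delta$.*

*Proof.* In Appendix F.

An inner point is closer to the samples in the Euclidean sense, and the denominator of $f_k$ turns this into a penalty. The exponential barrier disappears and the asymmetry changes direction. The example shows that Theorem 3.1 needs convexity. In view of (c), it is not a proposal for a practical score.

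## 5. Related Works

**Support-based Metrics.** The closest work is Khayatkhoei and AbdAlmageed (2023), from which we take the phenomenon and the hypersphere setting. Our proofs do not use their propositions. Naeem et al. (2020) introduced Density and Coverage and obtained the limiting value $1-2^{-K}$ for Coverage on identical distributions. Lemma A.4 is an order-statistics calculation of the same kind. Räisä et al. (2025) and Vashist et al. (2026) document further failures of these metrics. Salvy et al. (2026) connect such failures to hubness and correct them by rescaling distances according to the sample, which is outside the class of fixed norms. Devroye and Wise (1980) and Park and Kim (2023) use a common radius, the setting of Proposition 3.4. We know of no earlier lower bound for Precision that holds for all norms.

**The Choice of Distance.** Beyer et al. (1999) studied the loss of contrast between near and far neighbors, and Radovanović et al. (2010) studied the emergence of hubs. Aggarwal et al. (2001) and François et al. (2007) examined how distance concentration depends on the choice of an $\ell_p$ or fractional distance. Theorem 3.1 assumes no concentration, so it also covers norms that avoid it.

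**Convex Geometry.** We use the Brunn–Minkowski inequality, Anderson's (1955) consequence of it, and the rearrangement inequality of Brascamp, Lieb and Luttinger (1974). Lemma A.3 follows the approach to restricted Minkowski sums of Szarek and Voiculescu (1996). The base $2/\sqrt3$, which comes from a $60^\circ$ cap, is familiar from spherical codes (Wyner, 1965) and lattice sieving (Nguyen and Vidick, 2008). Proposition 3.2 is an elementary cap calculation of that type. The new point is its optimality among all norms.

## 6. Conclusion

For uniform data on a hypersphere and a fixed number of neighbors, rejecting all generators within radius $s$ takes $(\lambda(s)+o(1))^d$ samples under the best norm, and the Euclidean norm achieves this rate. A cheaper remedy has to change more than the norm, for example the scoring rule, the embedding, or the way distances depend on the sample. In particular, our lower bound does not apply to the symmetric metrics of Khayatkhoei and AbdAlmageed (2023).

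Two questions remain open. First, the generator in Theorem 3.1 depends on the norm. We do not know whether a norm can accept the real distribution and reject the *uniform* distribution on an inner sphere with sub-exponentially many samples. Second, the best norm for other supports, such as the surface of a hypercube, is unknown.

## A. Preliminaries

For $A\subset\mathbb R^d$, write $\sigma(A)=\sigma(A\cap S)$, $v(A)=\mathrm{Vol}(A)/\mathrm{Vol}(B)$, and $\mathrm{vr}(A)=v(A)^{1/d}$. We call $\mathrm{vr}(A)$ the volume radius. For an origin-symmetric convex body $T$, put

$$
b_T(w)=v\big((w+T)\cap B\big).
$$

We use three standard facts. See Ball (1997) for the first two.

1. **Brunn–Minkowski.** For nonempty compact sets and $\tau\in[0,1]$, we have $\mathrm{vr}((1-\tau)A+\tau A')\ge(1-\tau)\mathrm{vr}(A)+\tau\,\mathrm{vr}(A')$. Consequently the superlevel sets of $b_T$ are convex and symmetric, and $b_T(sw)\ge b_T(w)$ for $s\in[0,1]$ (Anderson, 1955).
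2. **Caps.** For a unit vector $u$ and $h\in(0,1)$, we have $\sigma\{\langle x,u\rangle\ge h\}\le e^{-dh^2/2}$. For fixed $h$, this measure equals $(1-h^2)^{d/2}e^{o(d)}$.
3. **Counts.** If $Y$ is a sum of independent indicators with $\mathbb EY=m$, then $\mathbb P[Y\ge K]\le2^{-K}e^m$ and $\mathbb P[Y<K]\le2^Ke^{-m/2}$. These follow from Markov's inequality for $2^{Y}$ and $2^{-Y}$.

**Lemma A.1 (Cones).** *For $y\in B$, Borel $A\subset S$ and $\tau\in[0,1)$,*

$$
v\{y+t(x-y):x\in A,\ \tau\le t\le1\}=(1-\tau^d)\int_A(1-\langle x,y\rangle)\,d\sigma(x).
$$

*Proof.* The map $(x,t)\mapsto y+t(x-y)$ is injective off a null set and has Jacobian $t^{d-1}\langle x-y,x\rangle$. The area of $S$ is $d\,\mathrm{Vol}(B)$. ∎

Take a point $x\in S$ as the apex, and let $A$ consist of the points of $S\cap(x+T)$ whose inner product with $x$ is at most $(1+s)/2$. The full cone lies in $(x+T)\cap B$. Adding back the omitted cap gives

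$$
\sigma(x+T)\le\frac{2\,b_T(x)}{1-s}+\lambda(s)^{-d}e^{o(d)}. \tag{2}
$$

**Lemma A.2 (Crossing the sphere).** *Let $Q$ be a convex body and $V(t)=v(Q\cap tB)$, with $V(1)>0$. For $R>1$,*

$$
V(R)^{1/d}\le V(1)^{1/d}\Big(1+(R-1)\frac{\sigma(Q)}{V(1)}\Big). \tag{3}
$$

*If $0\in\operatorname{int}Q$, then (3) holds with $\sigma(\operatorname{int}Q)$ in place of $\sigma(Q)$. Moreover, for any convex body $Q$ and $\theta,\delta>0$,*

$$
v(Q\cap B)\ge\theta\ \text{ and }\ v(Q\cap5B\setminus B)\ge e^{\delta d}\theta\quad\Longrightarrow\quad\sigma(Q)\ge\delta\theta/4. \tag{4}
$$

*Proof.* By Brunn–Minkowski, $V^{1/d}$ is concave on $[1,\infty)$. In polar coordinates, $V(t)=d\int_0^t\tau^{d-1}\sigma(Q/\tau)\,d\tau$. If $\tau_nx\in Q$ for a sequence $\tau_n\downarrow1$, then $x\in Q$. If also $0\in\operatorname{int}Q$, then $x\in\operatorname{int}Q$. Fatou's lemma therefore bounds the right derivative $V'(1+)$ by $d\,\sigma(Q)$, or by $d\,\sigma(\operatorname{int}Q)$ in the second case. The tangent line to $V^{1/d}$ at $1$ gives (3).

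For (4), put $b=V(1)$ and $a=V(5)-V(1)$. By (3), $1+a/b\le\exp(4d\,\sigma(Q)/b)$, so $4d\,\sigma(Q)\ge b\log(1+a/b)$. The right side is increasing in both $a$ and $b$, and hence is at least $\theta\delta d$. ∎

**Lemma A.3 (Independent sums).** *For each $\eta\in(0,1)$ there is $c(\eta)>0$ such that the following holds for large $d$. Let $Z_1,\dots,Z_n$, $n\le3$, be independent. Suppose each $Z_j$ is uniform on a set of volume radius $r_j>0$, or is constant, in which case $r_j=0$. If $\sum r_j^2>0$ and $\mathrm{vr}(E)^2\le(1-\eta)\sum r_j^2$, then*

$$
\mathbb P\Big[\sum Z_j\in E\Big]\le e^{-c(\eta)d}.
$$

*Proof.* Absorb the constant summands into $E$. The Brascamp–Lieb–Luttinger inequality says that $\int 1_E(\sum z_j)\prod1_{A_j}(z_j)\,dz$ does not decrease when every set is replaced by the centered Euclidean ball of the same volume. So we may assume that $E$ is a centered ball and that $Z_j=r_jV_j$ with $V_j$ uniform on $B$.

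Outside an event of exponentially small probability, $|V_j|^2\ge1-\eta/4$ for all $j$, and $|\langle V_i,V_j\rangle|\le\eta/4$ for all $i\ne j$. Then

$$
\Big|\sum Z_j\Big|^2\ge\sum r_j^2-\frac\eta4\Big(\sum r_j\Big)^2\ge\Big(1-\frac{3\eta}4\Big)\sum r_j^2,
$$

so the sum is outside $E$. ∎

**Lemma A.4 (The first neighbor).** *Let $(x_i,U_i)$, $i\le N$, be i.i.d. pairs, with $x_i\sim\mu$ and $U_i$ uniform on $[0,1]$. Let $I$ be the index of the smallest $U_i$, and let $E$ be a set determined by $(x_I,U_I)$. For $\xi>0$ and $K<N$,*

$$
\mathbb P\big[\mu(E)\le U_I/\xi\ \text{ and }\ \#\{j\ne I:x_j\in E\}\ge K\big]\le(1+\xi)^{-K}.
$$

*Proof.* Condition on $I$, $x_I$ and $U_I=u$, and suppose $\mu(E)\le u/\xi$. The other pairs are independent and conditioned on $U_j>u$. Each $x_j$ lies in $E$ with probability at most $\min\{1,u/(\xi(1-u))\}$. This is the conditional probability that $U_j\le(1+1/\xi)u$.

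The probability in the statement is thus at most $\mathbb P[U_{(K+1)}\le(1+1/\xi)U_{(1)}]$, in terms of order statistics. Given $U_{(K+1)}$, the $K$ smaller values are independent and uniform below it. So this probability equals $(1+\xi)^{-K}$. ∎

The last lemma brings in the threshold, through the identity

$$
\lambda(s)^{-2}=(1-s)-\frac{(1-s)^2}{4}=\frac{(1-s)(3+s)}4. \tag{5}
$$

**Lemma A.5 (Reflection).** *Fix $s\in[0,1)$ and $1<\Lambda<\lambda(s)$. There is $\eta\in(0,1)$ such that, for large $d$, whenever $x\in S$ and $b_T(x)\ge\Lambda^{-d}$, the set*

$$
W=\{z\in T\cap2B:\ |sx+z|\ge1+\eta\}
$$

*satisfies $v(W)\ge b_T(x)/2$.*

*Proof.* By (5), choose $q\in(1-s,2)$ with $q-q^2/4<\Lambda^{-2}$. The set $M=\{z\in T:|x+z|\le1\}$ lies in $2B$ and has $v(M)=b_T(x)$. On $M$ we have $\langle x,z\rangle\le-|z|^2/2$.

If $z\in M$ and $|z|^2\le q$, then

$$
|z+(q/2)x|^2\le(1-q/2)|z|^2+q^2/4\le q-q^2/4.
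$$

These points have normalized volume at most $(q-q^2/4)^{d/2}\le v(M)/2$. Every other $z\in M$ satisfies $|sx-z|^2\ge s^2+(1+s)q>1$. For a suitable $\eta$, its reflection $-z$ lies in $W$. ∎

## B. Proof of Theorem 3.1

We look for an inner point with many neighbors on $S$ that have few neighbors themselves. Call $x\in S$ *light* for $T$ if $b_T(x)\le\theta$. By a norm ball we mean a set $\{f\le\rho\}$ with $\rho>0$.

**Lemma B.1.** *Fix $s\in[0,1)$ and $1<\Lambda<\lambda(s)$. There is $c_1\in(0,1]$ such that, for large $d$, every norm and every $\theta\in[\Lambda^{-d},1/2]$, there are $y\in sB$ and a norm ball $T$ with*

$$
\sigma\{x\in y+T:\ x\text{ is light for }T\}\ge c_1\theta.
$$

We first deduce the theorem. Put $\theta=(1-s)K/(12N)$, and apply the lemma with a slightly larger $\Lambda$ to absorb the constant factor. By (2), for large $d$ every light $x$ satisfies

$$
\sigma(x+T)\le\frac{3\theta}{1-s}=\frac K{4N}.
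$$

Choose a set $G$ of light points in $y+T$ with $\sigma(G)=c_1\theta\le1/2$. Some sample falls in $G$ with probability at least $1-a^K$, where $a=e^{-c_1(1-s)/12}$.

Condition on the first such index $i$ and on $x_i$. The other samples are independent, and the earlier ones are conditioned to avoid $G$. Each lies in $x_i+T$ with probability at most $K/(2N)$. So at least $K$ of them do with probability at most $b^K$, where $b=\sqrt e/2<1$. If fewer than $K$ do, the nearest-neighbor ball of $x_i$ contains $x_i+T$, and hence contains $y$. Therefore

$$
\pi_f(y)\ge(1-a^K)(1-b^K)\ge1-(a+b-ab)^K.
$$

Since $a+b-ab<1$, the theorem follows.

### Proof of Lemma B.1

If the lemma were false, there would be a sequence of norms and values of $\theta$, with $d\to\infty$, along which the best constant tends to zero. It is therefore enough to find, for any such sequence, a subsequence on which some $c_1>0$ works. We pass to subsequences freely.

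It is also enough to obtain $|y|\le s+o(1)$, provided $y=0$ when $s=0$. Indeed, for $s>0$ we can first decrease $s$ slightly while keeping $\Lambda<\lambda(s)$.

By continuity, choose the norm ball $T$ so that $\max_{x\in S}b_T(x)=\theta$, and let $x_0$ attain the maximum. Put $T'=T\cap2B$, so that $v(T')\ge\theta$. We may assume that

$$
\theta^{1/d}\to r,\qquad \mathrm{vr}(T')\to r',\qquad\text{where }\ r'\ge r>1/\lambda(s).
$$

**Step 1: the case $r'>r$.** Take $y=sx_0$. Anderson's inequality gives $b_T(y)\ge\theta$. Let $W$ and $\eta$ come from Lemma A.5 at $x_0$, and put $\tau=\eta/5$.

The set $(1-\tau)W+\tau T'$ lies in $T'$, and each of its points is within distance $4\tau$ of $W$. Its translate by $y$ therefore lies in $(y+T)\cap5B\setminus B$. By Brunn–Minkowski, its volume radius is at least $(1-\tau)r+\tau r'-o(1)$. So its normalized volume is at least $e^{\delta d}\theta$ for some fixed $\delta>0$.

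By (4), $\sigma(y+T)\ge\delta\theta/4$. Every point of $S$ is light for $T$, so this case is finished.

From now on, $r'=r$.

**Step 2: measuring the points that are not light.** For $\gamma>0$, define

$$
T_\gamma=(1+\gamma)T,\qquad T'_\gamma=T_\gamma\cap2B,
$$

$$
C_\gamma=\{w:b_{T_\gamma}(w)\ge\theta\},\qquad X_\gamma=C_\gamma\cap\{1-1/d\le|w|\le1\}.
$$

The sets $C_\gamma$ are convex, symmetric and increasing in $\gamma$. Since $T'\subset T'_\gamma\subset(1+\gamma)T'$ and $r'=r$,

$$
\theta\le v(T'_\gamma)\le\theta e^{\gamma d+o(d)}. \tag{6}
$$

By a diagonal argument, assume that $\mathrm{vr}(X_\gamma)\to u(\gamma)$ for every rational $\gamma>0$. Put $u=\lim_{\gamma\downarrow0}u(\gamma)\in[0,1]$. Choose $\gamma_d\to0$ so slowly that $\mathrm{vr}(X_{\gamma_d})\to u$.

For each $x\in X_{\gamma_d}$, the set $\{z\in T'_{\gamma_d}:|x+z|\le1\}$ has normalized volume at least $\theta$. Divide the range $[0,4]\times[-2,2]$ of $(|z|^2,-\langle x,z\rangle)$ into $16d^2$ squares of side $1/d$. One square corresponds to a subset $M(x)$ with

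$$
v(M(x))\ge\theta/(16d^2).
$$

If $u>0$, choose $X\subset X_{\gamma_d}$, of at least a $1/(16d^2)$ fraction of its volume, on which the same square is used. Let $x'$ be uniform on $X$. If $u=0$, take $X=\{x_0\}$ and $x'=x_0$. In both cases $\mathrm{vr}(X)\to u$.

Along a subsequence there are numbers $q,p$ such that

$$
|z|^2=q+o(1),\qquad \langle x,z\rangle=-p+o(1),
$$

uniformly over $x\in X$ and $z\in M(x)$. The condition $|x+z|\le1$ gives $2p\ge q$.

Let $Z$ be uniform on $T'_{\gamma_d}$ and independent of $x'$. By (6), the event $Z\in M(x')$ has probability $e^{-o(d)}$. On this event, $|tx'+Z|^2=t^2-2pt+q+o(1)$ for each fixed real $t$. Lemma A.3 therefore forces

$$
t^2-2pt+q\ge t^2u^2+r^2\qquad\text{for all }t\in\mathbb R.
$$

Put $\kappa=1-u^2$. Taking $t=0$ and then the discriminant gives $q\ge r^2>0$ and

$$
\kappa(q-r^2)\ge p^2\ge q^2/4. \tag{7}
$$

In particular $p>0$ and $q>r^2$. Since $\kappa\le1$, we get $q-q^2/4\ge r^2>\lambda(s)^{-2}$. By (5), this implies $q>1-s$.

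**Step 3: a strict inequality.** Put

$$
D=1-s^2,\qquad\beta_0=\frac{q-D}{2p},\qquad\beta=\min\{s,\beta_0\}.
$$

We have $\beta_0>-s$, because $q+2sp\ge(1+s)q>D$. We claim that

$$
\Delta:=\beta^2u^2+(s^2-\beta^2)+r^2-u^2=(1-\beta^2)\kappa-(D-r^2)>0. \tag{8}
$$

Suppose first that $\beta_0\le s$. By (5), $r^2>D/2$. By (7),

$$
(1-\beta^2)\kappa\ge\frac{p^2-(q-D)^2/4}{q-r^2}\ge\frac D2\cdot\frac{q-D/2}{q-r^2}>\frac D2>D-r^2.
$$

Suppose instead that $\beta_0>s$, so that $\beta=s$. Then $q-D>2sp\ge sq$, which gives $q>1+s$. By (7),

$$
\kappa\ge\frac{q^2}{4(q-r^2)}\ge\frac{q+r^2}4>\frac{1+s+r^2}4.
$$

Using $r^2>\lambda(s)^{-2}$ and (5), we obtain

$$
4\Delta=4r^2-4D(1-\kappa)>(4+D)r^2-D(3-s)>\frac{(1-s)^2(3+s^2)}4>0.
$$

This proves (8).

**Step 4: an inner point with many neighbors.** For $\gamma\in(0,1)$, put

$$
t_-=1+\frac\gamma4,\quad t_0=1+\frac\gamma2,\quad t_+=1+\frac{3\gamma}4,\qquad \beta_\gamma=\min\Big\{s,\frac{t_0^2q-D}{2t_0p}\Big\}.
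$$

Then $\beta\le\beta_\gamma\le s$, and $\beta_\gamma\to\beta$ as $\gamma\to0$. Fix a rational $\gamma$ so small that

$$
\beta_\gamma^2u^2+(s^2-\beta_\gamma^2)+r^2-u(\gamma)^2>\frac\Delta2\qquad\text{and}\qquad\gamma<\frac{c(\Delta/10)}2, \tag{9}
$$

where $c(\cdot)$ is from Lemma A.3. Let $V$ be uniform on $B$ and independent of $x'$, and set

$$
y=\beta_\gamma x'+\sqrt{s^2-\beta_\gamma^2}\;V.
$$

If $s=0$, then $y=0$. Call $(x',V)$ *typical* if the following hold:

- $|V|\ge1-d^{-1/4}$ and $|\langle V,x'\rangle|\le d^{-1/4}$;
- $|\langle V,z\rangle|\le d^{-1/4}$ on a subset $M'\subset M(x')$ of at least half its volume.

Since $\mathbb E\langle V,z\rangle^2\le|z|^2/d$, the Chebyshev and Markov inequalities show that the pair is typical with probability $1-o(1)$.

For a typical pair, $|y|=s+o(1)$. For $z\in M'$ and $t\in[0,2]$,

$$
|y+tz|^2=F(t)+o(1),\qquad F(t)=s^2-2\beta_\gamma pt+qt^2.
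$$

The function $F$ is convex, with $F(0)<1\le F(t_0)$. Hence $F(t_+)>1$. Because $\gamma_d\to0$, we have $t_\pm M'\subset T_\gamma$ for large $d$. Thus $y+t_+M'$ lies in $(y+T_\gamma)\cap5B\setminus B$, and

$$
v(y+t_+M')\ge\frac{t_+^d\,\theta}{32d^2}\ge e^{\gamma d/2}\theta.
$$

Next we show that $y\in C_\gamma$. If $\beta_\gamma=s$, then $y=sx'$, which lies in $C_\gamma$ by Anderson's inequality. If $\beta_\gamma<s$, then $F(t_0)=1$, so $F(t_-)<1$. In that case $y+t_-M'\subset(y+T_\gamma)\cap B$, and this set has normalized volume at least $t_-^d\theta/(32d^2)\ge\theta$.

Both hypotheses of (4) now hold for $Q=y+T_\gamma$. So every typical pair satisfies

$$
\sigma(y+T_\gamma)\ge\gamma\theta/8. \tag{10}
$$

**Step 5: most of these neighbors are light.** Let $A(y)=S\cap C_\gamma\cap(y+T_\gamma)$. All points of $S\cap(y+T_\gamma)$ outside $A(y)$ are light for $T_\gamma$.

For a typical pair, apply Lemma A.1 to $A(y)$, with apex $y$ and $\tau=1-1/(2d)$. The truncated cone lies in $C_\gamma$, because $C_\gamma$ is convex and contains $y$. It also lies in $B$, within distance $1/d$ of $S$, and in $y+T'_\gamma$. Hence, for large $d$,

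$$
v\big(X_\gamma\cap(y+T'_\gamma)\big)\ge(1-e^{-1/2})(1-|y|)\,\sigma(A(y))\ge\frac{1-s}3\,\sigma(A(y)).
$$

Let $Z'$ be uniform on $T'_\gamma$ and independent of $(x',V)$. Averaging gives

$$
\mathbb E\big[\sigma(A(y))1_{\rm typical}\big]\le\frac{3\,v(T'_\gamma)}{1-s}\ \mathbb P\Big[\beta_\gamma x'+\sqrt{s^2-\beta_\gamma^2}\,V+Z'\in X_\gamma\Big].
$$

The squared volume radii of the three summands add up to at most $5$. By (9), for large $d$ their sum exceeds $\mathrm{vr}(X_\gamma)^2$ by at least $\Delta/2$. Lemma A.3 therefore bounds the probability by $e^{-c(\Delta/10)d}$. By (6) and the second condition in (9), the expectation is $o(\theta)$.

Some typical pair thus has $\sigma(A(y))=o(\theta)$. By (10), the points of $y+T_\gamma$ that are light for $T_\gamma$ have measure at least $\gamma\theta/16$. ∎

## C. Proof of Proposition 3.2

Let $m(\rho)=\sigma\{x:|x-u|\le\rho\}$ for a unit vector $u$.

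For (a), apply Lemma A.4 with $U_i=m(|x_i-y|)$ and $\xi=1$, taking $E$ to be the ball about $x_I$ of radius $|x_I-y|$. Then $\sigma(E)=U_I$. If $E$ contains fewer than $K$ other samples, then $y\in\hat S$.

For (b) and (c), we compare caps of proportional radii. The density $m'(\rho)$ is proportional to $\rho^{d-2}(4-\rho^2)^{(d-3)/2}$. So for $\omega\in(0,1)$,

$$
\frac{\omega\,m'(\omega\rho)}{m'(\rho)}=\omega^2\left(\frac{\omega^2(4-\omega^2\rho^2)}{4-\rho^2}\right)^{(d-3)/2}.
$$

The fraction in parentheses is less than one when $\rho^2<4/(1+\omega^2)$. Fix $\rho_*$ in this range. Integration gives $m(\omega\rho)\le e^{-cd}m(\rho)$ for all $\rho\le\rho_*$ and large $d$, with some $c>0$.

Write $y=\tau u$ with $u\in S$. Suppose that $|y-x_i|\le\rho_i\le\rho_*$ implies $|u-x_i|\le\omega\rho_i$. By rotation invariance, $\rho_1$ is independent of $x_1$. Also $\mathbb E\,m(\rho_1)=K/N$, since $m(\rho_1)$ is the $K$-th smallest of $N-1$ independent uniform variables. A union bound gives

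$$
\pi_f(y)\le N\,\mathbb P[\rho_1>\rho_*]+Ke^{-cd}. \tag{11}
$$

For (b), equation (1) gives the required implication for all $\tau\ge t$, with $\omega=t^{-1/2}$. Choose $2<\rho_*^2<4/(1+\omega^2)$. The event $\rho_1>\rho_*$ requires $N-K$ other samples to be farther than $\rho_*$ from $x_1$. Each is that far with probability at most $e^{-c'd}$, for some $c'>0$. The first term of (11) is thus at most $4^Ne^{-c'd(N-K)}$, which tends to zero uniformly over $N>K$.

For (c), put $\rho_*^2=(1-\eta)(1-s)$. By the cap estimate, for small $\eta>0$ there is $\Lambda_1<\Lambda$ with $m(\rho_*)\ge\Lambda_1^{-d}$ for large $d$. If $\tau\le s$ and $\rho_i\le\rho_*$, then $1-\tau\ge(1+\eta)\rho_i^2$. By (1), the inequality $|y-x_i|\le\rho_i$ then implies

$$
\tau|u-x_i|^2\le\big(\tau-\eta(1-\tau)\big)\rho_i^2.
$$

This is impossible for $\tau=0$. For $\tau>0$ it gives the required implication with $\omega^2=1-\eta(1-s)$. The first term of (11) is at most $N2^K\exp(-(N-1)\Lambda_1^{-d}/2)$, which tends to zero uniformly over $N\ge\Lambda^d$. ∎

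## D. Proof of Proposition 3.3

We show that the sample of smallest norm is likely to cover the center.

Put $\alpha=2e^{-dh^2/2}$. We may assume $\alpha<1$, since otherwise the bound is trivial. Let $Z$ be the difference of two fresh independent points of law $\sigma$, and choose $t_*$ with

$$
\mathbb P[f(Z)<t_*]\le\alpha\le\mathbb P[f(Z)\le t_*].
$$

Except with probability $N^2\alpha/2$, all distances between samples are at least $t_*$.

Couple each $x_i$ with a uniform variable $U_i$ so that $f(x_i)$ is the $U_i$-quantile of $f$ under $\sigma$. This also handles ties. Let $I$ be the index of the smallest $U_i$, and put $T=\{f\le f(x_I)\}$. Then $\sigma(\operatorname{int}T)\le U_I$.

If $f(x_I)\le t_*$ and all distances between samples are at least $t_*$, then $0\in\hat S$.

Suppose that $f(x_I)>t_*$, and put $R=\sqrt{2-2h}>1.2$. Given $T$, the cap bound yields $\mathbb P[Z\in T,\ |Z|\ge R]\ge\alpha/2$. The direction of $Z$ is uniform, and $T$ is convex and contains $0$. Therefore $v(T\cap RB)\ge R^d\alpha/2$, that is, $\mathrm{vr}(T\cap RB)\ge Re^{-h^2/2}$. Since $b_T(0)\le1$, Lemma A.2 gives

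$$
\frac{\sigma(\operatorname{int}T)}{b_T(0)}\ge\frac{Re^{-h^2/2}-1}{R-1}\ge1-\frac{Rh^2}{2(R-1)}\ge1-3h^2=:\xi.
$$

The convex set $E=x_I+T$ contains $0$. Lemma A.1 with apex $0$, followed by Anderson's inequality, gives

$$
\sigma(E)\le b_T(x_I)\le b_T(0)\le U_I/\xi.
$$

By Lemma A.4, the probability that $f(x_I)>t_*$ and $E$ contains at least $K$ other samples is at most $(2-3h^2)^{-K}$. If $E$ contains fewer, then $0\in\hat S$. Adding the two failure probabilities proves the claim. ∎

## E. Proof of Proposition 3.4

By (2), for large $d$,

$$
\theta:=b_T(x)\ge(1-s)\,\sigma(x+T)/4.
$$

Let $Q=sx+(1+\gamma)T$. Anderson's inequality gives $v(Q\cap B)\ge\theta$.

Take $W$ from Lemma A.5, applied with a slightly larger $\Lambda$. Since $sx\in B$ and $sx+W$ lies outside $B$, the set $sx+(1+\gamma)W$ lies in $Q\cap5B\setminus B$. Its normalized volume is at least $(1+\gamma)^d\theta/2\ge e^{\gamma d/2}\theta$. By (4), $\sigma(Q)\ge\gamma\theta/8$. ∎

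## F. Proof of Proposition 4.1

We first study rescaled nearest-neighbor balls for a Gaussian sample in $\mathbb R^k$, and then identify them as the limit of $\hat S$ when $d\to\infty$.

Let $\mu$ be the standard Gaussian measure on $\mathbb R^k$, with density $\varphi$, where $k\ge4$. Write $B_k(x,R)$ for a Euclidean ball and $\kappa_k$ for the volume of the unit ball. Let $g_1,\dots,g_N$ be independent samples from $\mu$, with Euclidean $K$-th neighbor distances $\varrho_i$. Put

$$
\Omega(\nu)=\bigcup_iB_k(g_i,\nu\varrho_i).
$$

**Step 1: enlarged balls.** For fixed $w\in\mathbb R^k$ and $\nu\ge1$,

$$
\liminf_{N\to\infty}\mathbb P[w\in\Omega(\nu)]\ge1-(1+\nu^k)^{-K}. \tag{12}
$$

To see this, take $U_i=\mu(B_k(w,|g_i-w|))$ and $E=B_k(g_I,|g_I-w|/\nu)$. By continuity of $\varphi$, we have $\mu(E)/U_I\to\nu^{-k}$ in probability. Apply Lemma A.4 with any $\xi<\nu^k$.

**Step 2: shrunken balls.** For $\omega\in(0,1)$,

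$$
\limsup_{N\to\infty}\ \sup_{w}\ \mathbb P[w\in\Omega(\omega)]\le12k\,2^K\omega^k. \tag{13}
$$

First, $\max_i\varrho_i\le1$ with probability tending to one. Indeed, put $R_N=\sqrt{2\log N}$. With probability tending to one, all samples have norm at most $R_N+1/4$. The unit ball about any such point contains a ball of radius $1/4$ inside $\{|x|\le R_N-1/4\}$, so its mass is at least $c_kN^{-1}e^{R_N/4}$. This is much larger than $(\log N)/N$, so the count bound and a union bound apply.

Now fix $w$, and put $\Psi(x)=N\varphi(x)\kappa_k|x-w|^k$ and $A=\omega^{-k}/4$. If $\varrho_i\le1$ and $w\in B_k(g_i,\omega\varrho_i)$, then the open ball about $g_i$ of radius $|g_i-w|/\omega\le1$ contains fewer than $K$ other samples.

Pairing opposite displacements shows that $\mu(B_k(x,R))\ge e^{-R^2/2}\varphi(x)\kappa_kR^k$. So for $N\ge6$, given $g_i$, the expected number of other samples in that ball is at least $2A\Psi(g_i)$. The probability that some index $i$ has these properties is therefore at most

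$$
2^K\int_{|x-w|\le1}N\varphi(x)e^{-A\Psi(x)}\,dx=\frac{2^Kk}{A}\ \mathbb E_u\int_0^1H\big(A\Psi(w+\ell u)\big)\frac{d\ell}\ell,
$$

where $H(a)=ae^{-a}$ and $u$ is a uniform unit vector in $\mathbb R^k$.

Along each ray,

$$
\frac{d\log\Psi}{d\log\ell}=k-\ell\langle w,u\rangle-\ell^2.
$$

This derivative is at least $1$ where $\ell\langle w,u\rangle\le k-2$, and at most $-1$ where $\ell\langle w,u\rangle\ge k+1$. By a change of variables, each of these two intervals contributes at most $\int_0^\infty H(a)\,da/a=1$. The interval between them has logarithmic length at most $\log\frac{k+1}{k-2}\le1$, and $H\le1$. The inner integral is thus at most $3$, which proves (13).

**Step 3: the limit $d\to\infty$.** Fix $k$ and $N$. Write $x_i=G_i/|G_i|$ with $G_i$ standard Gaussian in $\mathbb R^d$, and let $g_i=PG_i$. Then

$$
\sqrt d\,Px_i=g_i+o(1),\qquad|x_i-x_j|^2=2+o(1),\qquad|y-x_i|^2=1+|y|^2+o(1)
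$$

for $i\ne j$. Here the errors tend to zero in probability, at a rate that is uniform over deterministic $y$ with $|y|\le t$. It follows that $d\cdot\rho_i=\varrho_i^2/\sqrt2+o(1)$.

Put $w=\sqrt d\,Py$. By the definition of $f_k$, the ball of $x_i$ contains $y$ exactly when

$$
|w-\sqrt d\,Px_i|^2\le|y-x_i|\,\big(d\cdot\rho_i-|y-x_i|/d\big).
$$

This condition has the form

$$
|w-g_i|\le\nu(|y|)\,\varrho_i+o(1),\qquad\nu(\tau)=\Big(\frac{1+\tau^2}2\Big)^{1/4}.
$$

Fix $\omega\in(\nu(s),1)$. Since $\varrho_i>0$ almost surely,

$$
\mathrm{Leak}_{f_k}(s)\le\sup_w\mathbb P[w\in\Omega(\omega)]+o(1).
$$

If $y$ is uniform on $\tau S$ with $\tau\in\{1,t\}$, then $w$ converges in law to $\tau g$, where $g\sim\mu$ is independent of the samples. The boundaries of the balls have probability zero, so the expected Precision converges to $\mathbb P[\tau g\in\Omega(\nu(\tau))]$.

We have $\nu(1)=1<\nu(t)$. Choose $k$ so that both $12k2^K\omega^k$ and $(1+\nu(t)^k)^{-K}$ are less than $\delta/2$. Then choose $N$ large, using (13), (12) and Fatou's lemma. All three claims hold for large $d$. ∎
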